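\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\minimize}{minimize}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ess}{ess}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\done}{\hfill$\square$\medskip}

\title{The Capacity of Convex Adversarial Training\\ for Deep Polynomial Activation Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarial training of a two-layer network with quadratic activations is an exact semidefinite program (SDP). For deeper networks, replacing the S-procedure by sum-of-squares certificates gives a hierarchy of convex training programs. We determine, up to logarithmic factors, how many Gaussian examples in $\R^d$ these programs can fit. A wide network with $H$ hidden layers has degree $k=2^H$ and can memorize about $d^k$ random labels. We prove that it can fit about $d^{k-1}$ of them robustly, but that every fixed level of the hierarchy can fit only about $d^{k/2}$. This is the ordinary capacity of a network with one layer fewer. The lowest level attains the threshold at every radius below the one where the perturbation balls meet. A polynomial factor above the threshold, even programs of level $d^{\Omega(1)}$ do no better than predicting the majority class. The upper bounds on capacity hold for all widths, weights and labelings. In particular, two layers is the only depth at which a fixed level of the hierarchy attains the robust capacity. The main tool is a sum-of-squares lower bound which we prove by following the Cholesky factor of a moment matrix along a martingale.
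\end{abstract}

\section{Introduction}
Convex reformulations make it possible to train some neural networks to global optimality \citep{pilanci,bartan}. They are especially attractive for adversarial training, because a feasible point of the convex program also certifies robustness on the training set. For two-layer ReLU networks, \citet{bai} give a convex program which bounds the robust loss from above. For two-layer networks with quadratic activations and $\ell_2$ attacks, \citet{kuelbs} give an SDP which is exact. They name convex adversarial programs for deeper architectures as a direction for future work.

Such programs can be written down using the sum-of-squares (SOS) hierarchy \citep{lasserre,parrilo}, whose first level is the S-procedure. The question is how much of the power of depth they retain. Worst-case hardness of robust learning \citep{awasthi} does not answer this for typical data. Neither does the complexity of verifying a given polynomial network \citep{alexandr}, since a training program is free to look for a different network that is easier to certify. A lower bound must rule out every network of the architecture, including those chosen after seeing the data. Barriers to certification are known for layer-wise relaxations and interval bounds of ReLU networks \citep{salman,mirman}, but they do not apply to the SOS hierarchy.

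We measure the power of a training method by its capacity in the sense of \citet{cover}: the number of randomly labeled points that it can fit. The closest earlier result is due to \citet{bln}. They show that a degree-$k$ polynomial network which interpolates $n$ random labels on the unit sphere has Lipschitz constant $\Omega(\sqrt{n/d^{k-1}})$; see also \citet{sellke}. That bound concerns Lipschitz constants, which a robust sign pattern need not control, and it does not involve certification. To our knowledge, the capacity of convex adversarial training for polynomial networks has not been determined before.

\subsection{Contributions}
For networks of even degree $k$ and Gaussian inputs, we prove (1) that the lowest level of the hierarchy certifies all training examples up to $n\approx d^{k/2}$, (2) that level $D$ can certify essentially only one class once $n\geq d^{k/2}(D\log d)^{O(1)}$, (3) that the threshold for exact adversarial training is $d^{k-1}$, with no assumption on weights, margins or Lipschitz constants, and (4) that the hinge loss has the same two thresholds under $\ell_\infty$ attacks. The main contribution is (2).

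\subsection{Paper Organization \& Notation}
Section \ref{sec:two} reviews the two-layer program. Section \ref{sec:deep} defines the hierarchy and states our result (Theorem \ref{main}), and Section \ref{sec:cons} draws consequences. Section \ref{sec:end} concludes. Appendix \ref{app:main} proves the theorem from a key lemma, which is proved in Appendix \ref{app:key}. Appendix \ref{app:inf} treats $\ell_\infty$ attacks.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, and $\cP_k$ for the real polynomials of degree at most $k$ on $\R^d$. The symbol $\|\cdot\|$ means the Euclidean norm for vectors and tensors and the operator norm for matrices. All limits are taken as $d\to\infty$, and ``with high probability'' means with probability tending to one. The constant $C$ may change from line to line.

\section{Convex Adversarial Training for Two-Layer Networks}
\label{sec:two}
\subsection{Polynomial Activation Networks}
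Fix an activation $\sigma(t)=a_2t^2+a_1t+a_0$ with $a_2\neq0$. We consider fully connected networks with biases, $H$ hidden layers and an affine output layer. Thus $H=1$ is a two-layer network.

When the widths are unrestricted, these networks compute exactly the polynomials in $\cP_k$ with $k=2^H$. Indeed, each layer at most doubles the degree. Conversely, suppose that the units of one layer and the constants span $\cP_m$. We have $\sigma(p)+\sigma(-p)=2a_2p^2+2a_0$, and the squares of elements of $\cP_m$ span $\cP_{2m}$. So $2\dim\cP_{2m}$ units in the next layer, together with the constants, suffice to span $\cP_{2m}$. We may therefore optimize over $f\in\cP_k$ and recover weights by solving a linear system.

\subsection{The Exact Program}
Given examples $x_i\in\R^d$, labels $y_i\in\{-1,1\}$ and a radius $r$, the adversarial training problem is
\begin{equation}
\label{exact}
\begin{aligned}
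\underset{f\in\cP_k,\;w\in\R^n}{\minimize}\quad&\ell(w)=\frac1n\sum_{i=1}^n(1-w_i)_+\\
\text{subject to}\quad&y_if(x_i+\Delta)\geq w_i\qquad\forall\,\|\Delta\|\leq r,\quad\forall i\in[n].
\end{aligned}
\end{equation}
The difficulty lies in the infinitely many constraints. For $k=2$ they are handled by the following classical result.
\begin{thm}[S-procedure; see \citet{polik}]
\label{slemma}
A polynomial $q\in\cP_2$ is nonnegative on the ball $\|\Delta\|\leq r$, $r>0$, if and only if $q=s_0+\lambda(r^2-\|\Delta\|^2)$, where $\lambda\geq0$ and $s_0$ is a sum of squares of affine functions.
\end{thm}
Each example then contributes one linear matrix inequality. These are the robustness constraints in the SDP of \citet{kuelbs}, who work without biases and also include an $\ell_1$ penalty on the output weights. We omit the penalty. Our upper bounds on capacity concern every $f\in\cP_k$, so they hold under any regularizer.

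\section{Convex Adversarial Training for Deep Networks}
\label{sec:deep}
\subsection{The Semidefinite Hierarchy}
For an integer $D\geq1$, let $\cC_D(r)$ be the cone of polynomials
\[
s_0(\Delta)+(r^2-\|\Delta\|^2)\,s_1(\Delta),
\]
where $s_0$ and $s_1$ are sums of squares of elements of $\cP_D$ and $\cP_{D-1}$, respectively. For $D\geq k/2$, the convex adversarial training program of level $D$ is
\begin{equation}
\label{sdp}
\begin{aligned}
\underset{f\in\cP_k,\;w\in\R^n}{\minimize}\quad&\ell(w)\\
\text{subject to}\quad&y_if(x_i+\cdot)-w_i\in\cC_D(r)\qquad\forall i\in[n].
\end{aligned}
\end{equation}
This is an SDP of size $nd^{O(D)}$. We let $\cC_\infty(r)$ be the cone of all polynomials which are nonnegative on the ball, so that $D=\infty$ gives problem (\ref{exact}).

One could instead treat the hidden activations as additional variables, tied together by the layer equations, as in semidefinite verification \citep{raghunathan}. Substituting the activations as polynomials in $\Delta$ turns a level-$D$ certificate of that kind into an element of $\cC_{kD}(r)$. Our results therefore cover these certificates too.

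We say that $f$ \emph{certifies the sign $y$ at $x$ at level $D$} if $yf(x+\cdot)-w\in\cC_D(r)$ for some $w>0$. We say that \emph{level $D$ collapses} on $x_1,\dots,x_n$ if both of the following hold:
\begin{itemize}
\item For every $f\in\cP_k$, one of the two signs is certified at level $D$ at no more than $n/\log d$ examples.
\item For every labeling with more than $n/\log d$ examples in each class, the constant majority-class predictor is optimal in (\ref{sdp}).
\end{itemize}

\subsection{Main Result}
\begin{thm}[Our Result]
\label{main}
For every even $k\geq2$ there is a constant $C$ with the following property. Fix $0<\rho<1/\sqrt2$, put $r=\rho\sqrt d$, and let $x_1,\dots,x_n$ be independent $\mathcal N(0,I_d)$ vectors. The integers $n$ and $D\geq k/2$ may depend on $d$. Each statement below holds with high probability.
\begin{enumerate}
\item[(a)] If $n\leq d^{k/2}/(\log d)^C$, then for every labeling the program (\ref{sdp}) of level $k/2$ has optimal value zero.
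\item[(b)] If $n\geq d^{k/2}(D\log d)^C$, then level $D$ collapses.
\item[(c)] If $n\leq d^{k-1}/(\log d)^C$ and the labels are independent uniform signs, independent of the inputs, then the exact problem (\ref{exact}) has optimal value zero.
\item[(d)] If $n\geq d^{k-1}(\log d)^C$, then level $\infty$ collapses.
\end{enumerate}
\end{thm}
For polynomial $n$, all distances between examples are $(\sqrt2+o(1))\sqrt d$. Hence the constant $1/\sqrt2$ in (a) and (c) cannot be increased for any classifier.

The proof is in Appendix \ref{app:main}. For (b), we construct one random perturbation for each class such that the two perturbed classes have exactly the same moments up to degree $k$. No polynomial of degree $k$ can then separate them. The perturbations are only pseudo-distributions: they respect every level-$D$ certificate, but need not come from probability measures. An algebraic argument reduces their existence to a uniform law of large numbers for multilinear forms that are certifiably bounded (Lemma \ref{key}).

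That lemma is an SOS lower bound for a sum of $n\gg d^{k/2}$ random rank-one tensors. For $k=3$, \citet{gema} give certificates for such sums below this scale. Known lower bounds treat tensors with independent entries \citep{potechin}, or non-Gaussian component analysis with $n\ll d^{k/2}$ samples \citep{ngca}. Our candidate pseudo-distribution is a truncated likelihood ratio, as in the pseudo-calibration method of \citet{barak}. The works just cited prove positivity by approximately factoring an expansion in graph matrices. We instead add one example at a time and control the exact Cholesky factor, viewed as a formal power series.

\section{Consequences}
\label{sec:cons}
\subsection{The Cost of Convexity Is One Layer}
Without an adversary, the capacity of $\cP_k$ is asymptotic to $2\dim\cP_k=\Theta(d^k)$ \citep{cover}. Table \ref{tab} compares this with Theorem \ref{main}. Convex adversarial training with $H$ hidden layers has the capacity of standard training with $H-1$. It matches exact adversarial training only when $k/2=k-1$, which is the two-layer case.

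\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\bf Training problem&$H=1$&$H=2$&$H=3$&\bf Degree $k$\\ \hline
Standard\rule{0pt}{2.6ex}&$d^2$&$d^4$&$d^8$&$d^k$\\
Exact adversarial (\ref{exact})&$d$&$d^3$&$d^7$&$d^{k-1}$\\
Convex adversarial (\ref{sdp}), any fixed level&$d$&$d^2$&$d^4$&$d^{k/2}$
\end{tabular}
\caption{Number of random examples that can be fitted, up to logarithmic factors.}
\label{tab}
\end{table}

Random labels are balanced up to $o(n)$, so (b) and (c) give the following gap.
\begin{corollary}
\label{gap}
For every even $k\geq4$ there is $c>0$ with the following property. Fix $\eta>0$, let $d^{k/2+\eta}\leq n\leq d^{k-1-\eta}$, and take data as in Theorem \ref{main}(c). With high probability some network of degree $k$ has robust training accuracy $1$, while every network of degree $k$ has certified training accuracy at most $1/2+o(1)$ at every level $D\leq d^{c\eta}$.
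\end{corollary}

\subsection{Collapse Without Collisions}
\citet{kuelbs} observe that their model predicts only the majority class when $r$ is large, and explain this by intersections between balls of different classes. Theorem \ref{main} identifies a second cause. In high dimension, collapse occurs for arbitrarily small fixed $\rho$, when the balls are far apart, as soon as there are enough examples.

Parts (b) and (d) also hold for any Gaussian with covariance at most $I_d$. To see this, write $x_i=x_0+Bg_i$ with $\|B\|\leq1$, and apply the theorem to $f(x_0+B\,\cdot)$. Certificates pull back because $\|\Delta\|^2-\|B\Delta\|^2$ is a sum of squares.

\subsection{Attacks in the $\ell_\infty$ Norm}
For the cube $\|\Delta\|_\infty\leq\rho$, replace $\cC_D(r)$ by the cone of polynomials $s_0+\sum_j(\rho^2-\Delta_j^2)s_j$, with the same degree bounds. For $D=\infty$ use nonnegativity on the cube.
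\begin{corollary}
\label{inf}
Take data as in Theorem \ref{main}(c), with $\ell_\infty$ attacks of size $\rho$. With high probability, the corresponding program has optimal value zero in the ranges of (a) and (c). In the ranges of (b) and (d), the constant majority-class predictor is optimal.
\end{corollary}

\section{Conclusion}
\label{sec:end}
The SOS extension of convex adversarial training does benefit from depth: each additional layer squares its capacity. However, it remains one layer behind standard training, and from three layers on it is polynomially weaker than exact adversarial training. Raising the level to any larger constant gains at most logarithmic factors.

Our results concern training accuracy on Gaussian inputs, and part (b) concerns SOS certificates. It remains open whether another polynomial-size SDP can pass $d^{k/2}$, and whether the smaller capacity of certified networks leads to better generalization.

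\appendix
\section{Proof of the Main Theorem}
\label{app:main}
Subsections \ref{sub:match} and \ref{sub:collapse} bound the loss from below and prove (b) and (d). Subsections \ref{sub:cert} and \ref{sub:rob} construct networks and prove (a) and (c). We first state the concentration inequalities that we use.

\begin{thm}[\citet{tropp11,tropp12,tropp16}]
\label{tools}
All matrices below are $N\times N$.
\begin{enumerate}
\item[(i)] If $Y=\sum_ig_iY_i$ with fixed symmetric $Y_i$ and independent standard Gaussians $g_i$, then $\Pr(\|Y\|\geq z)\leq2N\exp(-z^2/(2\|\E Y^2\|))$.
\item[(ii)] Let $Z_t$ be martingale differences with $\|Z_t\|\leq B$. Suppose that $\sum_t\E_{t-1}Z_tZ_t^T$ and $\sum_t\E_{t-1}Z_t^TZ_t$ always have norm at most $V$. Then some partial sum has norm at least $z$ with probability at most $2N\exp(-z^2/(2V+2Bz/3))$.
\item[(iii)] Let $S=\sum_j\psi_j\psi_j^T$ with independent vectors $\psi_j$. Then $\E\|S\|\leq C(\|\E S\|+\log(2N)\,\E\max_j\|\psi_j\|^2)$. If $\|\psi_j\|^2\leq B$ for all $j$, then $\|S\|\leq C(\|\E S\|+B\log(N/\eta))$ with probability at least $1-\eta$.
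\end{enumerate}
\end{thm}
We also use two standard consequences of hypercontractivity \citep{odonnell}. Polynomials of degree at most $b$ in independent Gaussians, or in uniform signs, satisfy
\begin{equation}
\label{hyper}
(\E p^2)^{1/2}\leq3^b\,\E|p|,\qquad\E\max_{j\leq M}p_j^2\leq C_b(\log2M)^b\max_{j\leq M}\E p_j^2.
\end{equation}

\subsection{Lower bound: matching moments}
\label{sub:match}
Fix $D\geq k/2$, possibly infinite. For linear functionals $\alpha,\beta$ on $\cP_k$, define the convolution $\alpha\beta$ by applying $\alpha$ in $\Delta$ and $\beta$ in $\Delta'$ to $q(\Delta+\Delta')$. This makes the dual of $\cP_k$ a commutative algebra, whose unit $e$ is evaluation at $0$. If $u(1)=0$ then $u^{k+1}=0$, because each monomial of $q(\Delta^1+\dots+\Delta^{k+1})$ omits one group of variables. In particular, every $\alpha$ with $\alpha(1)=1$ is invertible.

Consider the functionals $\alpha$ on $\cP_{2D}$ which satisfy $\alpha(1)=1$ and are nonnegative on $\cC_D(s\sqrt d)$. Let $\cA(s)$ be the set of their restrictions to $\cP_k$. For $D=\infty$, use probability measures on the ball of radius $s\sqrt d$. The set $\cA(s)$ is convex, increases with $s$, and contains evaluation at every point of that ball. It is compact, since $\alpha(\|\Delta\|^{2j})\leq(s^2d)^j$ for $j\leq D$ bounds the diagonal of the positive semidefinite moment matrix. Moreover,
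\begin{equation}
\label{conv}
\alpha\in\cA(s),\ \beta\in\cA(s')\implies\alpha\beta\in\cA(s+s').
\end{equation}
Indeed, Kronecker products of positive semidefinite matrices are positive semidefinite. So, in total degree at most $2D$, the product functional is nonnegative on squares and on squares times either ball constraint. Now (\ref{conv}) follows from the identity, with $\lambda=s'/s$,
\begin{equation}
\label{id1}
\begin{aligned}
(s+s')^2d-\|\Delta+\Delta'\|^2={}&(1+\lambda)(s^2d-\|\Delta\|^2)+(1+\lambda^{-1})(s'^2d-\|\Delta'\|^2)\\
&+\|\lambda^{1/2}\Delta-\lambda^{-1/2}\Delta'\|^2.
\end{aligned}
\end{equation}

From now on $s=\rho/(4k)$. Define a norm on $\cP_k$ by $\|q\|_\cA=\max_{\alpha\in\cA(s)}|\alpha(q)|$, and let $\|\cdot\|_\cA^*$ be its dual norm. The next lemma turns approximate agreement of moments into exact agreement.

\begin{lemma}
\label{match}
There is $c_k>0$, depending only on $k$, with the following property. Let $\mu=\gamma(e+u)$ and $\mu'=\gamma(e+u')$, where $u(1)=u'(1)=0$ and $\|u\|_\cA^*,\|u'\|_\cA^*\leq c_k$. Then $\mu\nu=\mu'\nu'$ for some $\nu,\nu'\in\cA(\rho)$.
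\end{lemma}
\textbf{Proof:} The dual unit ball is the convex hull of $\cA(s)\cup-\cA(s)$. Since $u(1)=0$, we can write $u=\lambda(\alpha-\beta)$ with $\alpha,\beta\in\cA(s)$ and $0\leq\lambda\leq c_k/2$. Put
\[
\pi=\frac1{(k+1)^2}\sum_{i,j=0}^k\alpha^i\beta^j.
\]
The relations $(\alpha-e)^{k+1}=(\beta-e)^{k+1}=0$ express $\alpha^{k+1}$ and $\beta^{k+1}$ through lower powers. Hence $\pi u=\lambda\sum_{i,j=0}^kc_{ij}\alpha^i\beta^j$, where the $c_{ij}$ depend only on $k$ and sum to zero. For small $c_k$, both $\pi$ and $\pi(e+u)$ are therefore convex combinations of the $\alpha^i\beta^j$. By (\ref{conv}) they lie in $\cA(2ks)$. Construct $\pi'$ from $u'$ in the same way, and take $\nu=\pi\cdot\pi'(e+u')$ and $\nu'=\pi(e+u)\cdot\pi'$. Both lie in $\cA(4ks)$, and $\mu\nu=\gamma\pi\pi'(e+u)(e+u')=\mu'\nu'$.\done

\subsection{Lower bound: collapse}
\label{sub:collapse}
For $b\in[k]$, let $v=(v^1,\dots,v^b)$ be uniform on $(\{-1,1\}^d)^b$. A \emph{pseudo-density} is a function $\zeta$ on this cube with $\E_v\zeta=1$ and $\E_v[\zeta p^2]\geq0$ for all polynomials $p$ of degree at most $D$. Let $\cF_b$ be the set of $b$-linear forms $A(v^1,\dots,v^b)$ such that $|\E_v[\zeta A]|\leq1$ for every pseudo-density $\zeta$. Taking point masses shows that such forms are bounded by one on the cube. Define
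\[
\cR_b(n)=\E\sup_{A\in\cF_b}\Big|\frac1n\sum_{i=1}^nA(g_i)\Big|,
\]
where the $g_i=(g_i^1,\dots,g_i^b)$ consist of independent $\mathcal N(0,I_d)$ vectors.

\begin{lemma}[Key lemma]
\label{key}
If $D$ is finite, $d$ is sufficiently large and $n\geq d^{b/2}$, then
\[
\cR_b(n)\leq(D\log(nd))^{C_b}\sqrt{d^{b/2}/n}.
\]
\end{lemma}
\textbf{Proof:} See Appendix \ref{app:key}.

\begin{lemma}
\label{true}
If $D=\infty$, then $\cR_b(n)\leq C_b(\log d)^{b/2}\sqrt{d^{b-1}/n}$.
\end{lemma}
\textbf{Proof:} Write $A=\sum_jv_j^1A_j(v^2,\dots,v^b)$. Maximizing over $v^1$ gives $\sum_j|A_j|\leq1$ on the cube. By (\ref{hyper}), the coefficient tensors satisfy $\sum_j\|A_j\|\leq3^b$. So the coefficients of $A$ have $\ell_1$ norm at most $3^bd^{(b-1)/2}$. Each entry of $\frac1n\sum_ig_i^1\otimes\dots\otimes g_i^b$ has second moment $1/n$, and (\ref{hyper}) bounds the largest entry.\done

Let $\gamma$ be the standard Gaussian functional on $\cP_k$. Put $q^\circ(x)=\gamma^{-1}(q(x+\cdot))$. This is the unique polynomial with $\E q^\circ(x+g)=q(x)$ for $g\sim\mathcal N(0,I_d)$. Define
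\[
\Phi=\sup_{\|q\|_\cA\leq1}\frac1n\sum_{i=1}^n|q^\circ(x_i)-q(0)|.
\]
\begin{lemma}
\label{decouple}
We have $\E\Phi\leq C_{k,\rho}\big(d^{-1/2}+\sum_{b=1}^k\cR_b(n)\big)$.
\end{lemma}
\textbf{Proof:} Let $\|q\|_\cA\leq1$, and write $q(x)=q(0)+\sum_{b=1}^kA_b(x,\dots,x)$ with symmetric $b$-linear forms $A_b$. For $\xi\in[-s/b,s/b]^b$ and $v$ in the cube,
\begin{equation}
\label{id2}
s^2d-\Big\|\sum_l\xi_lv^l\Big\|^2=d\,(s^2-b\|\xi\|^2)+\sum_{l<l'}\|\xi_lv^l-\xi_{l'}v^{l'}\|^2,
\end{equation}
and the first term on the right is nonnegative. So for each pseudo-density $\zeta$, the functional $p\mapsto\E_v[\zeta\,p(\sum_l\xi_lv^l)]$ belongs to $\cA(s)$. Its value at $q$ is a polynomial in $\xi$ of degree at most $k$, bounded by one on $[-s/b,s/b]^b$. Its coefficients are thus bounded in terms of $k$ and $\rho$. The coefficient of $\xi_1\cdots\xi_b$ is $b!\,\E_v[\zeta A_b]$, and therefore $A_b/C\in\cF_b$.

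The same argument with point evaluations gives $|A_b(v)|\leq C$ for arbitrary vectors $v^l$ of norm $\sqrt d$. Fixing all but one argument at coordinate vectors and summing squares, we get
\begin{equation}
\label{frob}
\E|A_b(g_1)|\leq\|A_b\|\leq Cd^{(b-1)/2}d^{-b/2}=Cd^{-1/2}.
\end{equation}

Next we claim that
\begin{equation}
\label{wick}
q^\circ(x)-q(0)=\sum_{b=1}^kb^{b/2}\,\E\Big[A_b(g^1,\dots,g^b)\,\Big|\,\frac{g^1+\dots+g^b}{\sqrt b}=x\Big].
\end{equation}
By linearity it suffices to take $q(x)=\langle a,x\rangle^b$ with $\|a\|=1$. The left side is then the Hermite polynomial $\mathrm{He}_b(\langle a,x\rangle)$. With $x=\sum_lg^l/\sqrt b$, the product $\prod_l\langle a,g^l\rangle$ is orthogonal to $\mathrm{He}_j(\langle a,x\rangle)$ for $j\neq b$, and the inner product for $j=b$ is $b!\,b^{-b/2}$. Since $\E\,\mathrm{He}_b^2=b!$, this proves (\ref{wick}).

By (\ref{wick}) and Jensen's inequality, $\E\Phi\leq\sum_bb^{b/2}\,\E\sup_q\frac1n\sum_i|A_b(g_i)|$. Symmetrization and the contraction principle \citep[Theorem 4.12]{lt} bound each expectation by
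\[
\sup_q\E|A_b(g_1)|+4\,\E\sup_q\Big|\frac1n\sum_i\varepsilon_iA_b(g_i)\Big|,
\]
with independent uniform signs $\varepsilon_i$. The signs can be absorbed into $g_i^1$, so the second term is at most $C\cR_b(n)$. The first is bounded by (\ref{frob}).\done

\textbf{Proof of (b) and (d):} In case (b) write $n=d^{k/2}N$, where $N\geq(D\log d)^C$. For large $C$, Lemma \ref{key} gives $(\log d)\cR_b(n)\leq N^{-1/4}(\log N)^{O(1)}\to0$ for each $b\leq k$. In case (d), Lemma \ref{true} gives the same limit. By Lemma \ref{decouple} and Markov's inequality, $\Phi\log d\leq c_k$ with high probability. We work on this event.

Let $I\subseteq[n]$ have more than $n/\log d$ elements, and let $\mu_I$ be the average of the evaluations at $x_i$, $i\in I$. Then $\mu_I=\gamma(e+u_I)$, where
\[
u_I(q)=\frac1{|I|}\sum_{i\in I}\big(q^\circ(x_i)-q(0)\big).
\]
Thus $u_I(1)=0$ and $\|u_I\|_\cA^*\leq\Phi\log d\leq c_k$. For two such sets $I_+$ and $I_-$, Lemma \ref{match} gives $\nu_\pm\in\cA(\rho)$ with $\mu_{I_+}\nu_+=\mu_{I_-}\nu_-$.

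Suppose that $\pm f(x_i+\cdot)-w_i\in\cC_D(r)$ for $i\in I_\pm$, and let $\bar w_\pm$ be the average of the $w_i$ over $I_\pm$. Applying $\nu_\pm$ and averaging yields
\begin{equation}
\label{margins}
\bar w_++\bar w_-\leq(\mu_{I_+}\nu_+)(f)-(\mu_{I_-}\nu_-)(f)=0.
\end{equation}
So the $w_i$ cannot all be positive, which is the first condition for collapse. If $I_\pm$ are the two classes, convexity and (\ref{margins}) give
\[
n\ell(w)\geq|I_+|(1-\bar w_+)_++|I_-|(1-\bar w_-)_+\geq2\min\{|I_+|,|I_-|\}.
\]
The constant function equal to the majority label attains this value.\done

\subsection{Upper bound: a certified network}
\label{sub:cert}
We prove (a). Put $m=k/2$, $\bar x_j=x_j/\sqrt d$ and $u_j=x_j/\|x_j\|$, and let $P_j$ be the projection onto $u_j^\perp$. Let $\phi_j$ be the tensor $\bar x_j^{\otimes m}$ with every entry that has a repeated index set to zero. We regard it as a vector in $\R^{d^m}$. Distinct multilinear Gaussian monomials are orthonormal, so $\E\phi_j\phi_j^T\preceq m!\,d^{-m}I$. With high probability, uniformly in $i\neq j$, we have $\|\bar x_j\|=1+o(1)$, while $\|\bar x_j\|_\infty$ and $|\langle u_i,\bar x_j\rangle|$ are $O(\sqrt{\log d/d})$. Consequently
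\begin{equation}
\label{near}
\|\phi_j-u_j^{\otimes m}\|=o(1),\qquad\|(I-P_i^{\otimes m})\phi_j\|^2\leq d^{-1/2}.
\end{equation}

Let $F$ be the matrix with columns $\phi_j$. Theorem \ref{tools}(iii) gives $\E\|F\|^2=O(\log d)$, and (\ref{hyper}) gives $\E\max_{i\neq j}\langle\phi_i,\phi_j\rangle^2=O(d^{-m}(\log d)^k)$. For $T\subseteq[n]$, condition on the submatrix $F_T$ and apply Theorem \ref{tools}(iii) to the vectors $F_T^T\phi_j$, $j\notin T$. This gives
\[
\E\|F_T^TF_{T^c}\|^2=O\big(nd^{-m}(\log d)^{k+1}\big)=o(1).
\]
The off-diagonal part of $F^TF$ is four times the average of its $T\times T^c$ block over all $T$. Hence $\|F\|\leq1+o(1)$ with high probability.

Now condition on $x_i$. Apply the tail bound in Theorem \ref{tools}(iii), with $\eta=1/(nd)$, to the vectors $(I-P_i^{\otimes m})\phi_j$, $j\neq i$, each replaced by zero if its squared norm exceeds $d^{-1/2}$. By (\ref{near}) and a union bound, the sum of the outer products of the original vectors has norm $o(1)$ for all $i$, with high probability. Split an arbitrary tensor $Z$ as $P_i^{\otimes m}Z+(I-P_i^{\otimes m})Z$. The bounds above give, for some $\epsilon=o(1)$, all $i$ and all labelings,
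\begin{equation}
\label{forms}
y_i\sum_jy_j\langle\phi_j,Z\rangle^2\geq\langle\phi_i,Z\rangle^2-\sum_{j\neq i}\langle\phi_j,Z\rangle^2\geq\langle u_i^{\otimes m},Z\rangle^2-\|P_i^{\otimes m}Z\|^2-\epsilon\|Z\|^2.
\end{equation}

Define $f(x)=\sum_jy_j\langle\phi_j,(x/\sqrt d)^{\otimes m}\rangle^2$. Fix $i$, and put $z=(x_i+\Delta)/\sqrt d$, $p=\langle u_i,z\rangle^2$ and $q=\|P_iz\|^2$. Since (\ref{forms}) is an inequality between quadratic forms, substituting $Z=z^{\otimes m}$ shows that
\[
y_if(x_i+\Delta)-\big(p^m-q^m-\epsilon\|z\|^{2m}\big)
\]
is a sum of squares of elements of $\cP_m$.

On the ball, $\sqrt p-\sqrt q\geq\|\bar x_i\|-\sqrt2\rho$. For large $d$ we thus have $p-q\geq c:=(1-\sqrt2\rho)^2/2$ and $\|z\|^2\leq4$ there. By Theorem \ref{slemma}, both $p-(q+c)$ and $4-\|z\|^2$ lie in $\cC_1(r)$. The factorization $X^m-Y^m=(X-Y)\sum_jX^jY^{m-1-j}$ then shows that $p^m-(q+c)^m$ and $4^m-\|z\|^{2m}$ lie in $\cC_m(r)$. Also, $(q+c)^m-q^m-c^m$ is a sum of squares. Adding these certificates gives
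\[
y_if(x_i+\cdot)-(c^m-4^m\epsilon)\in\cC_m(r).
\]
The constant is positive for large $d$, so a multiple of $f$ has zero loss.\done

\subsection{Upper bound: a robust network}
\label{sub:rob}
We prove (c). The case $k=2$ follows from (a), so let $k\geq4$. We use the network $f(z)=\sum_jy_j\langle\bar x_j,z\rangle^k$ of \citet{bln}. For a unit vector $z$, write $a_j=\langle\bar x_j,z\rangle$.

A $p\times d$ standard Gaussian matrix has norm at most $\sqrt d+\sqrt p+t$, except with probability $\exp(-t^2/2)$. A union bound shows that, with high probability,
\begin{equation}
\label{rip}
\sum_{j\in I}a_j^2\leq\Big(1+C\sqrt{|I|\log d/d}\Big)^2\qquad\text{for all unit $z$ and all $|I|\leq d$.}
\end{equation}
Put $\lambda^2=C'\log d/d$ with $C'$ large. By (\ref{rip}), the $p$-th largest of the $a_j^2$ is at most $2/p+\lambda^2/2$ for $p\leq d$. In particular, fewer than $d$ of the $|a_j|$ exceed $\lambda$. Write
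\[
f(z)=\sum_jy_j\min\{|a_j|,\lambda\}^k+\sum_jy_j(a_j^k-\lambda^k)_+.
\]
The first sum is $O(n)$-Lipschitz in $z$. Apply Hoeffding's inequality in the labels on a $d^{-2k}$-net of the sphere. With high probability this sum is $O(\lambda^k\sqrt{nd\log d})+o(1)=o(1)$, uniformly in $z$.

Order the terms of the second sum by $|a_j|$. Since $k\geq4$, those of rank between $\sqrt d$ and $d$ contribute $O(d^{-1/2}+d\lambda^4)=o(1)$. By (\ref{rip}), those of rank at most $\sqrt d$, other than the $i$-th example, contribute at most $(1-a_i^2+o(1))^{k/2}$ in absolute value. If $z$ is the direction of $x_i+\Delta$ with $\|\Delta\|\leq r$, then $a_i^2\geq\|\bar x_i\|^2-\rho^2$. Therefore
\[
y_if(z)\geq(1-\rho^2)^{k/2}-\rho^k-o(1),
\]
which is positive because $\rho^2<1/2$. As $f$ is homogeneous and the balls avoid the origin, a multiple of $f$ has zero loss.\done

\section{Proof of the Key Lemma}
\label{app:key}
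Put $K=D\log(nd)$. In this appendix, $x\lesssim y$ means $x\leq K^Cy$ with $C$ depending only on $b$. Define
\[
J=\lceil D\log_2d\rceil+3,\qquad\theta=d^{1/4},\qquad\kappa=\frac{\delta}{\sqrt n\,\theta^b},\qquad h_g(v)=\prod_{l=1}^b\langle g^l,v^l\rangle.
\]
Here $\delta$ is a negative power of $K$ that we choose last. The exponents hidden in $\lesssim$ do not depend on this choice. Let $\zeta_\tau$ be the polynomial in $\tau$ obtained from
\begin{equation}
\label{product}
\prod_{t=1}^n(1+\tau\kappa h_{g_t})
\end{equation}
by deleting all powers above $\tau^J$. We will show that, with high probability, it is a positive multiple of a pseudo-density for all $|\tau|\leq1/2$. The use of a stopped matrix martingale to control a Cholesky factorization has a precedent, in a different setting, in \citet{kyng}.

\subsection{Operators and seminorms}
We work on $L^2$ of the cube, with the orthonormal basis of multilinear monomials, and identify each function with the operator of multiplication by it. Let $\Pi_a$ be the projection onto degree $a$, and define $\Pi_{<a}$ and $\Pi_{\leq a}$ accordingly. Call an operator \emph{triangular} if it does not raise degree. Put
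\[
\Lambda=\sum_a\theta^a\Pi_a,\qquad\widehat Z=\Lambda Z\Lambda^{-1}.
\]
The hat multiplies the block $\Pi_{a'}Z\Pi_a$ by $\theta^{a'-a}$.

For a coordinate $v_i$, the operator $\widehat v_i\widehat v_i^{\,T}$ is diagonal. It equals $\theta^2$ on monomials that contain $v_i$ and $\theta^{-2}$ on the others. Since $d=\theta^4$, summing over the $bd$ coordinates gives
\begin{equation}
\label{coordinates}
\sum_i\widehat v_i\widehat v_i^{\,T}\preceq\theta^2\sum_a(a+b)\Pi_a.
\end{equation}

A \emph{series} is an expression $Z=\sum_{j=0}^J\tau^jZ_j$ with operator coefficients, with products taken modulo $\tau^{J+1}$. Transposes, hats and triangularity are understood coefficientwise. Put
\[
L_j=D+(b+1)(J-j),\qquad Z_{[j]}=\Pi_{\leq L_j}Z_j\Pi_{\leq L_j},\qquad M=L_0+1.
\]
We have $J,M\lesssim1$. The compressed matrices have dimension at most $(bd+1)^M$, whose logarithm is also $\lesssim1$. Define $\|Z\|_*=\sum_j\|Z_{[j]}\|$. For a random series define the seminorms
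\[
\ess(Z)=\sum_j\operatorname*{ess\,sup}\|Z_{[j]}\|,\qquad\row(Z)=\sum_j\big\|\E Z_{[j]}Z_{[j]}^T\big\|^{1/2},\qquad\col(Z)=\row(Z^T).
\]
We also call $\|\E BB^T\|^{1/2}$ the row norm of a single random matrix $B$. Multiplying $B$ on either side by a fixed contraction does not increase it.

If $Z'$ is triangular, then $(ZZ')_{[j]}=\sum_{i\leq j}\Pi Z_{[i]}\Pi Z'_{[j-i]}\Pi$ with $\Pi=\Pi_{\leq L_j}$. It follows that
\begin{equation}
\label{mult}
\begin{aligned}
\|ZZ'\|_*&\leq\|Z\|_*\|Z'\|_*,&\ess(ZZ')&\leq\ess(Z)\ess(Z'),\\
\col(ZZ')&\leq\ess(Z)\col(Z'),&\|\E Z^TZ'\|_*&\leq\col(Z)\col(Z').
\end{aligned}
\end{equation}
Likewise, right multiplication by a fixed triangular $Z'$ increases each of $\ess$, $\row$ and $\col$ by a factor of at most $\|Z'\|_*$.

\subsection{Adding one example}
\begin{lemma}
\label{step}
Let $R$ be a fixed triangular series with $R_0=I$ and $\|\widehat R-I\|_*\leq1/2$, such that the coefficients of $R^TR$ are multiplication operators. Let $g=(g^1,\dots,g^b)$ be standard Gaussian, and let $\delta\leq K^{-C}$ for a sufficiently large $C$. Then there are an indicator $\chi=\chi(g)$ with $\Pr(\chi=0)\leq(nd)^{-4b}$ and a triangular series $U=U(g)$ with $U_0=0$, such that $R'=(I+U)R$ satisfies
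\[
R'^TR'=(1+\tau\kappa\chi h_g)R^TR,
\]
and
\begin{equation}
\label{increments}
\ess(\widehat U)\lesssim\delta,\qquad\row(\widehat U)+\col(\widehat U)\lesssim\frac\delta{\sqrt n},\qquad\|\E\widehat U\|_*\lesssim\frac\delta n.
\end{equation}
\end{lemma}
\textbf{Proof:} \emph{Step 1: multiplication in the new basis.} We have $\|\widehat R\|_*\leq3/2$. By the Neumann series, $R^{-1}$ is triangular and $\|\widehat R^{-1}\|_*\leq2$. Every function $p$ commutes with $R^TR$, so $RpR^{-1}$ is symmetric.

Put $X^l=\langle g^l,v^l\rangle$ and $Y^l=RX^lR^{-1}$. Each coefficient $Y_j^l$ is symmetric and raises degree by at most one. It is therefore block tridiagonal. (This is the three-term recurrence for orthogonal polynomials.)

By (\ref{coordinates}), $\E\|(\widehat X^l)^Tp\|^2\leq\theta^2(a+b)\|p\|^2$ for $p$ of degree at most $a$. The $b$ factors of $h_g$ are independent, and each changes degree by one. Hence
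\begin{equation}
\label{rows}
\text{$\Pi_{\leq L_0}\widehat X^l$ has row norm $\lesssim\theta$,}\qquad\text{$\Pi_{\leq L_0}\widehat h_g$ has row norm $\lesssim\theta^b$.}
\end{equation}
Let $Q_j=\Pi_{<L_j}$. By triangularity,
\[
Q_j\widehat Y_j^lQ_j=\sum_{i\leq j}Q_j\widehat R_{[i]}\,\Pi_{\leq L_0}\widehat X^l\,(\widehat R^{-1})_{[j-i]}Q_j,
\]
which has row norm $\lesssim\theta$. Removing the hat multiplies each of its at most $3M$ nonzero blocks by at most $\theta$. So $Q_jY_j^lQ_j$ has row norm $\lesssim\theta^2=\sqrt d$. This matrix is symmetric and linear in $g^l$. By Theorem \ref{tools}(i), for a suitable $C_1=C_1(b)$, the event
\[
\|Q_jY_j^lQ_j\|\leq K^{C_1}\sqrt d\qquad\text{for all $l\in[b]$ and $j<J$}
\]
has probability at least $1-(nd)^{-4b}$. Let $\chi$ be its indicator.

\emph{Step 2: the perturbation.} Define the symmetric series
\[
W=\tau\kappa\chi\,Rh_gR^{-1}=\tau\kappa\chi\,Y^1\cdots Y^b.
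\]
Replacing $g^1$ by $-g^1$ preserves $\chi$, so $\E W=0$. The matrix $W_{[j]}$ involves only coefficients of order at most $j-1$, and all intermediate degrees are at most $L_j+b<L_{j-1}$. The product formula therefore gives $\ess(W)\lesssim\kappa d^{b/2}\leq\delta$, where we used $n\geq d^{b/2}$. The formula $\widehat W=\tau\kappa\chi\widehat R\widehat h_g\widehat R^{-1}$ and (\ref{rows}) give $\row(\widehat W)\lesssim\kappa\theta^b=\delta/\sqrt n$. So there is $\omega\lesssim\delta$ with
\[
\ess(W)\leq\omega,\qquad\row(\widehat W)\leq\omega/\sqrt n.
\]
Our assumption on $\delta$ ensures that $4M^2\omega\leq1$.

\emph{Step 3: factorization.} Let $\cT Z=\sum_a(\Pi_{<a}+\frac12\Pi_a)Z\Pi_a$. Then $\cT Z$ is triangular, and $\cT Z+(\cT Z)^T=Z$ for symmetric $Z$. The equation
\begin{equation}
\label{chol}
U=\cT(W-U^TU),\qquad U_0=0,
\end{equation}
determines the coefficients of $U$ recursively. It implies $(I+U)^T(I+U)=I+W$, which gives the required identity for $R'$.

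The operators $E_a=\theta^{-a}\Lambda(\Pi_{<a}+\frac12\Pi_a)$ are contractions, and
\begin{equation}
\label{hat}
\widehat{\cT Z}=\cT\widehat Z=\sum_aE_aZ\Pi_a,\qquad(\cT W)^T=\sum_a\Pi_a\widehat WE_a.
\end{equation}
The second identity uses the symmetry of $W$. Only the $M$ terms with $a\leq L_0$ survive compression. Thus the maps $Z\mapsto\cT Z$ and $Z\mapsto\widehat{\cT Z}$ increase each of our seminorms by a factor of at most $M$, and $\col(\cT W)\leq M\row(\widehat W)$.

Let $\epsilon_j$ be the part of the sum defining $\ess(U)$ that comes from orders at most $j$. Then $\epsilon_0=0$, and (\ref{chol}) gives $\epsilon_j\leq M(\omega+\epsilon_{j-1}^2)$. By induction, $\ess(U)\leq2M\omega$. Next, (\ref{mult}) gives
\[
\col(U)\leq M\omega/\sqrt n+M\ess(U)\col(U).
\]
Since $M\ess(U)\leq1/2$, we get $\col(U)\leq2M\omega/\sqrt n$. The series $V=U^TU$ is symmetric, so (\ref{mult}) also gives
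\[
\row(V)=\col(V)\leq\omega/\sqrt n,\qquad\|\E V\|_*\leq\omega/n.
\]
Now $\widehat U=\cT\widehat W-\widehat{\cT V}$ yields the bounds on $\row(\widehat U)$ and $\|\E\widehat U\|_*$. Finally, $\widehat U=\sum_a(\theta^{-a}\Lambda\Pi_{\leq a})U\Pi_a$, where the factors in parentheses are contractions. So $\ess(\widehat U)\leq M\ess(U)$ and $\col(\widehat U)\leq M\col(U)$. This proves (\ref{increments}).\done

\subsection{Positivity of the truncated product}
Start from $R^{(0)}=I$. At time $t$, if $\|\widehat R^{(t-1)}-I\|_*\leq1/2$, apply Lemma \ref{step} with $g=g_t$, conditionally on the past, to obtain $R^{(t)}$. Otherwise freeze the process. The algebraic hypotheses of the lemma are preserved at each step.

The increment of $\widehat R^{(t)}$ is either zero or $\widehat U\widehat R^{(t-1)}$ with $\|\widehat R^{(t-1)}\|_*\leq3/2$. It therefore obeys (\ref{increments}) conditionally on the past. The conditional means have total $\|\cdot\|_*$ seminorm $\lesssim\delta$. After subtracting them, each compressed coefficient is a matrix martingale with increments $\lesssim\delta$ and both predictable variations $\lesssim\delta^2$.

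Apply Theorem \ref{tools}(ii) with $z=1/(4J)$ to each of the $J$ nonconstant coefficients. Choose $\delta=K^{-C_2}$ with $C_2=C_2(b)$ so large that the total failure probability is at most $(nd)^{-4b}$ and the conditional means contribute at most $1/4$. We conclude that, with probability at least $1-(nd)^{-2b}$, the process never freezes, every indicator $\chi$ equals one, and $R=R^{(n)}$ satisfies
\[
\|\widehat R-I\|_*\leq\tfrac12,\qquad R^TR\equiv\zeta_\tau\pmod{\tau^{J+1}}.
\]

On this event, let $\tau$ be real with $|\tau|\leq1/2$, and put $R(\tau)=\sum_{j\leq J}\tau^jR_j$. Let $p$ have degree at most $D$ and $\E_vp^2=1$. On polynomials of degree at most $D$, the eigenvalues of $\Lambda$ lie in $[1,\theta^D]$. Since $D\leq L_j$ for all $j$,
\[
\|R(\tau)p\|\geq\tfrac12\theta^{-D},\qquad\sum_j\|R_jp\|\leq\tfrac32\theta^D.
\]
Therefore
\[
\E_v[\zeta_\tau p^2]=\|R(\tau)p\|^2-\sum_{i+j>J}\tau^{i+j}\langle R_ip,R_jp\rangle\geq\tfrac14\theta^{-2D}-2^{-J-1}\cdot\tfrac94\theta^{2D}>0,
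\]
because $2^{J+1}\geq16d^D=16\theta^{4D}$. So $\zeta_\tau/\E_v\zeta_\tau$ is a pseudo-density. For the constant function we have $R_j1=\widehat R_j1$, and hence $\E_v\zeta_\tau\leq(\sum_j\|R_j1\|)^2\leq9/4$.

\subsection{Extracting the linear term}
We finish with a device from Pisier's bound on the Rademacher projection \citep{pisier}. On the event above, for every $A\in\cF_b$, the function $\varphi(\tau)=\E_v[\zeta_\tau A]$ is a polynomial of degree at most $J$ which is bounded by $9/4$ on $[-1/2,1/2]$. Bernstein's inequality for polynomials gives $|\varphi'(0)|\leq2J\cdot9/4\leq5J$. By (\ref{product}) and multilinearity,
\[
\varphi'(0)=\kappa\sum_t\E_v[h_{g_t}A]=\kappa\sum_tA(g_t).
\]
It follows that
\[
\sup_{A\in\cF_b}\Big|\frac1n\sum_tA(g_t)\Big|\leq\frac{5J}{\kappa n}=\frac{5J}\delta\sqrt{\frac{d^{b/2}}n}.
\]
Off this event we use $|A(g)|\leq\prod_l\|g^l\|$, which holds because $A$ is multilinear and bounded by one on the cube. By Cauchy--Schwarz, the contribution to $\cR_b(n)$ is at most $d^{b/2}(nd)^{-b}\leq1/n$. This proves Lemma \ref{key}.\done

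\section{Proof for $\ell_\infty$ Attacks}
\label{app:inf}
We prove Corollary \ref{inf}. Since $r^2-\|\Delta\|^2=\sum_j(\rho^2-\Delta_j^2)$, every certificate for the ball is a certificate for the cube. So (a) and (c) carry over.

For the other two ranges, define $\cA(s)$ using the cube $[-s,s]^d$. The identities (\ref{id1}) and (\ref{id2}) hold coordinate by coordinate. Hence (\ref{conv}), Lemma \ref{match} and the inclusion $A_b/C\in\cF_b$ remain valid. Condition on the labels. With high probability both classes $I_\pm$ have at least $n/3$ elements, and each consists of independent standard Gaussians. Then (\ref{wick}) and Jensen's inequality give directly
\[
\E\|u_{I_\pm}\|_\cA^*\leq C\sum_{b=1}^k\cR_b(|I_\pm|)=o(1).
\]
With high probability Lemma \ref{match} applies to the two classes. This gives (\ref{margins}), and the bound on the hinge loss follows as before.\done

\end{document}
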